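# A short proof of the error bound for sparse concordance-assisted learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang et al. (2018) stated an $L_2$ error bound for sparse concordance-assisted learning in ultra-high dimension. We give a short, self-contained proof of this bound with the same probability guarantee. One comparison of expectations, followed by Markov's inequality, takes the place of covering, truncation, symmetrization, the contraction theorem and concentration inequalities for suprema. The original proof relies on a quadratic lower bound for the population loss that its printed conditions do not imply. We state this hypothesis explicitly and show by example that the theorem is false without a correction. Our bound has a better rate, holds simultaneously for all admissible tuning parameters, and needs no upper restricted eigenvalue condition.

**Keywords:** concordance-assisted learning, error bound, hinge loss, lasso, U-statistic.

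## 1. Introduction

A treatment regime uses the covariates of a patient to choose a treatment. When there are many covariates and few of them affect this choice, the regime should be sparse. One then wants to know how accurately its coefficients can be estimated.

Qian and Murphy (2011) estimated regimes by penalized regression, and Zhao et al. (2012) by weighted classification. Fan et al. (2017) ranked patients by treatment benefit through pairwise comparisons. Liang et al. (2018) combined this ranking criterion with the hinge loss and the lasso penalty. Their Theorem 4 bounds the $L_2$ error of the resulting estimator, called SCAL.

There are two established routes to such bounds. Liang et al. (2018), following Peng et al. (2016), cover the sparse vectors by a net and split the error into sorted blocks. They also truncate the weights. The shortest route we know is that of van de Geer (2008), which Rejchel (2015) carried over to pairwise losses. It localizes by convexity and then applies symmetrization, the contraction principle and a concentration inequality for suprema. Rejchel works with bounded classes, so the unbounded weights of SCAL would need a further argument.

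In this paper, we compare the pairwise process directly with a linear one, using an independent copy of a maximizer. We subtract an offset that makes the expected supremum exponentially small, so Markov's inequality already gives the required probability. No result from empirical process theory is invoked.

Section 2 describes the estimator. Section 3 gives the conditions and the error bound, and Section 4 concludes. Appendix A contains the entire proof of the theorem. Appendix B treats the tuning parameter prescribed by Liang et al. (2018), and Appendix C shows why their curvature condition must be corrected.

## 2. Method

In this section, we fix notation and rewrite the objective function in a form that absorbs the weights.

### 2.1 Notation

Subject $i$ has covariates $X_i\in\mathbb R^p$, treatment $A_i\in\{0,1\}$ and outcome $Y_i$. Given the propensity score $\pi$ and a fixed function $\nu$, put
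$$w_i=\frac{\{Y_i-\nu(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}}.$$
The observations $(X_i,w_i)$, $1\le i\le n$, are independent and identically distributed. Throughout, $n,p\ge2$, $m=\lfloor n/2\rfloor$ and $\delta_n=\sqrt{(\log p)^3/n}$.

### 2.2 Sparse concordance-assisted learning

Let $W_{ij}=|w_i-w_j|$ and $V_{ij}=(w_i-w_j)(X_i-X_j)$. For $\lambda>0$, the SCAL estimator $\hat\beta$ is any minimizer of $l_n(\beta,\lambda)=L_n(\beta)+\lambda\|\beta\|_1$, where
$$L_n(\beta)=\binom n2^{-1}\sum_{w_i>w_j}(w_i-w_j)[1-(X_i-X_j)^\top\beta]_+=\binom n2^{-1}\sum_{i<j}[W_{ij}-V_{ij}^\top\beta]_+ .$$
Its target $\beta^*$ minimizes
$$L(\beta)=E\{(w_1-w_2)_+[1-(X_1-X_2)^\top\beta]_+\}=\tfrac12EL_n(\beta).$$
Let $T$ be the support of $\beta^*$, let $q=|T|$, and let $H$ be the Hessian of $L$ at $\beta^*$. A subgradient of $L_n$ at $\beta^*$ is
$$\hat S=-\binom n2^{-1}\sum_{i<j}V_{ij}\,I(W_{ij}\ge V_{ij}^\top\beta^*).$$

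We work with the increments $F_n(h)=L_n(\beta^*+h)-L_n(\beta^*)$ and $F(h)=EF_n(h)$. Thus $F_n$ is the average of the functions
$$f_{ij}(h)=[W_{ij}-V_{ij}^\top(\beta^*+h)]_+-[W_{ij}-V_{ij}^\top\beta^*]_+ ,$$
which vanish at $0$ and satisfy
$$|f_{ij}(h)-f_{ij}(h')|\le|V_{ij}^\top(h-h')|.\tag{1}$$

## 3. Error bound for order-2 U-statistics

Fix $c>1$ and put
$$\bar c=\frac{c-1}{c+1},\qquad \kappa=\Big(1+\frac1{\bar c}\Big)\sqrt q,\qquad \mathcal C=\{h:\|h_T\|_1\ge\bar c\|h_{T^c}\|_1\}.$$
With $Z=X_1-X_2$, the conditions of Liang et al. (2018) are as follows.

- **(A1)** $X_i$ has a continuous density and $\|X_i\|_\infty\le M_0$.
- **(A2)** On a ball around $0$, the density of $Z$ multiplied by $E\{(w_1-w_2)_+\mid Z=z\}$ exceeds a positive constant.
- **(A3)** $E\{(w_1-w_2)_+Z\}\ne0$.
- **(A4)** Almost surely, $\binom n2^{-1}\sum_{i<j}\{d^\top(X_i-X_j)\}^2\le M_1\|d\|_2^2$ whenever $\|d\|_0\le2q$.
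- **(A5)** $\lambda\ge c\|\hat S\|_\infty$, and $d^\top Hd\ge M_2\|d\|_2^2$ for all $d\in\mathcal C$ with $\|d\|_0\le q$.
- **(A6)** $q=O(n^{c_1})$ for some $0\le c_1<1/2$.
- **(A7)** $P(|w_i|>s)<e^{-s/M_3}$ for all $s>0$.

Conditions (A2) and (A3) serve only to make $\beta^*$ exist and differ from zero. Our results apply to any nonzero minimizer of $L$. Theorem 4 of Liang et al. (2018) asserts that, for $C_2>\sqrt2$ and some constant $C_4$,
$$\|\hat\beta-\beta^*\|_2\le\sqrt{1+\frac1{\bar c}}\left[\frac{2\lambda\sqrt q}{M_2}+\frac{2C_4}{M_2}\,q^2\delta_n\Big(\frac54+\frac1{\bar c}\Big)\right]\tag{2}$$
with probability at least $1-3p^{-q(C_2^2-2)+1}$.

The curvature condition needs a correction. The original proof applies (A5) to $h=\hat\beta-\beta^*$, which need not be $q$-sparse, and then discards a Taylor remainder. In effect, it assumes that this $h$ satisfies
$$F(h)\ge\tfrac12M_2\|h\|_2^2.\tag{3}$$
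Appendix C shows that (2) can fail under (A1)–(A7) alone. We therefore prove (2) under the assumption that the original proof uses. We also prove it under the following condition, which involves only the distribution.

- **(A5′)** There is $\rho>0$ such that (3) holds for all $h\in\mathcal C$ with $\|h\|_2\le\rho$.

Since $F(h)=h^\top Hh+o(\|h\|_2^2)$, any given distribution satisfies (A5′) once the eigenvalue bound in (A5) is imposed on all of $\mathcal C$. Belloni and Chernozhukov (2011) and Dedieu (2019) use radii of the same kind.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the data. For $t\ge1$, define
$$\xi=\frac2m\sum_{i=1}^m\sigma_iV_{2i-1,2i},\qquad \varepsilon=16M_0M_3\Big(\sqrt{\frac tm}+\frac tm\Big).$$

**Lemma 1:** *Assume (A1) and (A7). For every nonempty finite $K\subset\mathbb R^p$ and every function $a:K\to\mathbb R$,*
$$E\max_{h\in K}\{F(h)-F_n(h)-a(h)\}\le E\max_{h\in K}\{\xi^\top h-a(h)\}.$$

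**Lemma 2:** *Assume (A1) and (A7), and fix $\gamma>0$ and $t\ge1$. With probability at least $1-2pe^{-t}$,*
$$F(h)-F_n(h)\le2\varepsilon\|h\|_1+\gamma\|h\|_1^2+\frac{\varepsilon^2}{4\gamma}\qquad\text{for all }h\in\mathbb R^p.$$

Lemma 2 places no restriction on the sparsity or length of $h$. The rest of the proof is deterministic.

**Lemma 3:** *If $\lambda\ge c\|\hat S\|_\infty$ and $l_n(\beta^*+h,\lambda)\le l_n(\beta^*,\lambda)$, then*
$$h\in\mathcal C,\qquad \|h\|_1\le\kappa\|h\|_2,\qquad F_n(h)\le\lambda\sqrt q\,\|h\|_2 .$$

**Theorem 4:** *Assume (A1) and (A7), fix $M_2>0$ and $t\ge1$, and put*
$$r=\frac8{3M_2}\big(\lambda\sqrt q+3\kappa\varepsilon\big).$$
*With probability at least $1-2pe^{-t}$, simultaneously for all $\lambda\ge c\|\hat S\|_\infty$ and all minimizers $\hat\beta$, we have $\|\hat\beta-\beta^*\|_2\le r$ in each of the following cases:*

*(a) $h=\hat\beta-\beta^*$ satisfies (3);*

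*(b) (A5′) holds and $r<\rho$.*

*In particular, with probability at least $1-3p^{-q(C_2^2-2)+1}$, the bound (2) holds in both cases, with $C_4=200M_0M_3(C_2^2-2)$.*

Liang et al. (2018) prescribe $\lambda=\lambda_0\delta_n$ for a constant $\lambda_0>0$. For this choice, the restriction $r<\rho$ can be removed from case (b) of (2).

**Corollary 5:** *Assume (A1), (A5′), (A6) and (A7), with constants independent of $n$, and let $\lambda=\lambda_0\delta_n$. There is a constant $C_4$ such that, outside an event of probability at most $3p^{-q(C_2^2-2)+1}$, the inequality $\lambda\ge c\|\hat S\|_\infty$ implies (2). If $p\to\infty$, then $P(\lambda\ge c\|\hat S\|_\infty)\to1$ and*
$$\|\hat\beta-\beta^*\|_2=O_p\big(q^2\sqrt{(\log p)^3/n}\big).$$

Theorem 4 also improves the rate. Take $t=2\log p$ and $\lambda=2c\varepsilon$, and suppose $\log p\le n$. Then $r$ has order $\sqrt{q\log p/n}$. In case (b), inequality (6) of Appendix B shows that the error is at most $r$ with probability at least $1-4/p$.

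Several ingredients of the proof are known. Averaging over disjoint pairs is due to Hoeffding (1963). The inequality in Lemma 1 can also be obtained from that device, symmetrization and contraction (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), as is usual in ranking (Clémençon et al., 2008). Replacing one summand at a time and pairing two maximizers come from the standard proof of contraction; see Maurer (2016). Our proof of Lemma 1 copies the maximizer rather than the sample, which does the work of symmetrization and contraction in one step. We have not seen this shortcut elsewhere.

Quadratic offsets appear in Lecué and Rigollet (2014), Liang, Rakhlin and Sridharan (2015) and Kanade et al. (2022). The first and last of these obtain tail bounds from the Laplace transform of the supremum. We need only its mean, because our offset also has a linear term. This is related to the use of expected positive parts by Panchenko (2003). Lemma 3 is the usual cone argument (Bickel et al., 2009; Liang et al., 2018), and the convexity argument for case (b) follows van de Geer (2008).

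## 4. Conclusion

Once its curvature hypothesis is stated correctly, the error bound for SCAL follows from one comparison of expectations, one scalar exponential moment and a quadratic inequality. Theorem 4 needs neither (A4) nor (A6). The hinge loss enters its proof only through convexity and (1), so the same proof applies to other convex Lipschitz pairwise losses.

## Appendix A.

Here we prove the three lemmas and the theorem.

**Proof of Lemma 1:** Consider first a single pair, and write $(f,V)=(f_{12},V_{12})$. We claim that for every function $G:K\to\mathbb R$,
$$E\max_{h\in K}\{G(h)+F(h)-f(h)\}\le E\max_{h\in K}\{G(h)+2\sigma_1V^\top h\}.\tag{4}$$
Let $u$ be the maximizer on the left, with ties broken in a fixed order. Let $u'$ have the same law as $u$ and be independent of the data. Then $EG(u)=EG(u')$ and $EF(u)=EF(u')=Ef(u')$. The left side of (4) is therefore
$$\begin{aligned}
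E\{\tfrac12G(u)+\tfrac12G(u')+f(u')-f(u)\}
&\le E\{\tfrac12G(u)+\tfrac12G(u')+|V^\top(u-u')|\}\\
&\le\tfrac12E\max_{h\in K}\{G(h)+2V^\top h\}+\tfrac12E\max_{h\in K}\{G(h)-2V^\top h\}.
\end{aligned}$$
The first inequality is (1). For the second, insert whichever of $u,u'$ has the larger inner product with $V$ into the first maximum, and the other into the second. This proves (4).

Now $F_n$ is the average of $m^{-1}\sum_{i\le m}f_{2i-1,2i}$ over all relabelings of the subjects. A maximum of averages is at most the average of the maxima, so
$$E\max_K\{F-F_n-a\}\le\frac1mE\max_K\Big\{\sum_{i=1}^m(F-f_{2i-1,2i})-ma\Big\}.$$
The $m$ pairs are independent. For $i=1,\dots,m$ in turn, condition on all other pairs and signs, and use (4) to replace the $i$th summand by $2\sigma_iV_{2i-1,2i}^\top h$. ∎

**Proof of Lemma 2:** Let $\zeta$ be a coordinate of $2\sigma_1V_{12}$ and put $M=8M_0M_3$. Then $E\zeta=0$ and $|\zeta|\le4M_0(|w_1|+|w_2|)$. By (A7), $E|w_i|^k\le k!M_3^k$, so $E|\zeta|^k\le k!M^k$. The number $s=t/(m\varepsilon)$ satisfies $sM\le1/2$ and $2s^2M^2\le t/m$. Hence
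$$Ee^{\pm s\zeta}\le1+\sum_{k\ge2}(sM)^k\le1+2s^2M^2\le e^{t/m}.$$
Multiplying over the $m$ pairs and summing over the $2p$ signed coordinates gives
$$E\exp(t\|\xi\|_\infty/\varepsilon)\le2pe^{t}.\tag{5}$$

Take $a(h)=2\varepsilon\|h\|_1+\gamma\|h\|_1^2$. Since $x_+^2\le e^{tx}$ for all real $x$, every $h$ satisfies
$$\xi^\top h-a(h)\le\frac{(\|\xi\|_\infty-2\varepsilon)_+^2}{4\gamma}\le\frac{\varepsilon^2}{4\gamma}\exp(t\|\xi\|_\infty/\varepsilon-2t).$$
The function $F-F_n-a$ is continuous and vanishes at $0$, so its supremum $\Delta$ over $\mathbb R^p$ is nonnegative. Apply Lemma 1 to finite sets that contain $0$ and increase to $\mathbb Q^p$. Monotone convergence and (5) give
$$E\Delta\le2pe^{-t}\,\frac{\varepsilon^2}{4\gamma}.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 3:** By convexity and the hypotheses,
$$-\frac\lambda c\|h\|_1\le\hat S^\top h\le F_n(h)\le\lambda(\|\beta^*\|_1-\|\beta^*+h\|_1)\le\lambda(\|h_T\|_1-\|h_{T^c}\|_1).$$
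Comparing the two ends gives $h\in\mathcal C$. The other two claims follow from $\|h_T\|_1\le\sqrt q\|h\|_2$. ∎

**Proof of Theorem 4:** Work on the event of Lemma 2 with $\gamma=M_2/(8\kappa^2)$. This event does not depend on $\lambda$. Suppose that $h$ satisfies (3) and $l_n(\beta^*+h,\lambda)\le l_n(\beta^*,\lambda)$. With $x=\|h\|_2$, Lemmas 2 and 3 give
$$\frac{M_2}2x^2\le F(h)\le(\lambda\sqrt q+2\kappa\varepsilon)x+\frac{M_2}8x^2+\frac{2\kappa^2\varepsilon^2}{M_2}.$$
If $x\le2\kappa\varepsilon/M_2$, then $x\le r$. Otherwise the last term is at most $\kappa\varepsilon x$, and dividing by $x$ again gives $x\le r$.

In case (a), apply this to $h=\hat\beta-\beta^*$. In case (b), suppose $\|\hat\beta-\beta^*\|_2>r$, and choose $h$ on the segment from $0$ to $\hat\beta-\beta^*$ with $r<\|h\|_2\le\rho$. Convexity gives $l_n(\beta^*+h,\lambda)\le l_n(\beta^*,\lambda)$. Thus $h\in\mathcal C$ by Lemma 3, and (A5′) gives (3). Hence $\|h\|_2\le r$, a contradiction.

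To obtain (2), take $t=q(C_2^2-2)\log p$. The stated probability is then $1-3pe^{-t}$, so we may assume $t\ge1$. Since $m\ge n/3$ and $p\ge2$,
$$\varepsilon\le32M_0M_3\,t/\sqrt m\le70M_0M_3(C_2^2-2)\,q\delta_n .$$
As $2\sqrt{1+1/\bar c}>2.8$, each of the two terms of $r$ is at most the corresponding term of (2). ∎

## Appendix B.

Here we prove Corollary 5. The symbol $\lesssim$ hides factors that do not depend on $n$, $p$ or $q$.

Let $t=q(C_2^2-2)\log p$, where again we may assume $t\ge1$. By (A6), $q\lesssim n$. Hence $\varepsilon\lesssim\sqrt q\,\delta_n$ and $r\lesssim q\delta_n$. If $r<\rho$, Theorem 4 applies.

Otherwise $1\lesssim q\delta_n$, and crude bounds suffice. Since $Ee^{|w_i|/(2M_3)}\le2$, Markov's inequality gives $\sum_i|w_i|\le2M_3(n+t)$ with probability at least $1-e^{-t}$. On this event,
$$\lambda\|\hat\beta\|_1\le L_n(0)\le\frac2n\sum_i|w_i|\lesssim1+\frac tn\lesssim q^2\delta_n^2,$$
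so $\|\hat\beta\|_2\lesssim q^2\delta_n$. Next, $-\beta^*\in\mathcal C$. If $\|\beta^*\|_2>\rho$, then (A5′) and convexity give
$$\tfrac12M_2\rho\|\beta^*\|_2\le F(-\beta^*)\le EW_{12}\le2M_3 .$$
In either case $\|\beta^*\|_2\lesssim1\lesssim q^2\delta_n$. The triangle inequality gives (2).

It remains to bound $\hat S$. By (A1), $P(|Z^\top\beta^*|=1)=0$. Dominated convergence then shows that $F$ is differentiable at its minimizer $0$, with gradient $E\hat S$. Hence $E\hat S=0$. The coordinates of the kernel of $\hat S$ are thus centered, and they obey the bound used for $\zeta$ in the proof of Lemma 2. So (5) holds for the average of this kernel over $m$ disjoint pairs. Averaging over relabelings and applying Jensen's inequality gives (5) with $\hat S$ in place of $\xi$. Therefore, for every $t\ge1$,
$$P(\|\hat S\|_\infty>2\varepsilon)\le2pe^{-t}.\tag{6}$$
For $t=2\log p$ we have $\varepsilon\lesssim(\log p)/\sqrt n=o(\lambda)$ as $p\to\infty$. Thus $P(\lambda\ge c\|\hat S\|_\infty)\to1$. The $O_p$ statement follows from (2) with $C_2=2$. ∎

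## Appendix C.

The examples below justify the correction to (A5). They are not used in the proofs above.

**The printed conditions do not imply (2).** Let $0<\tau\le1/40$ and $\eta=\tau/250$, and let $U$ have density $6u(1-u)$ on $[0,1]$. Take the coordinates of $X_i$ to be independent. The law of $X_{i1}$ is the equal mixture of the laws of $U$, $\eta U$ and $1-\eta U$. Every other coordinate has the law of $U$. Set
$$w_i=N_i+\tau X_{i1},$$
where $N_i$ is independent of $X_i$ and uniform on $[-1/2,1/2]$. These weights arise from $\pi=1/2$, $\nu=0$ and $Y_i=(2A_i-1)w_i/2$.

Conditional on $Z$, the mean of $(w_1-w_2)_+$ is $g(Z_1)$, where $g(z)=E(N_1-N_2+\tau z)_+$. We have $g(z)-g(-z)=\tau z$. Also $g\ge1/8$ on $[-1,1]$, and $1/6\le g\le1/3$ on $[0,1]$. Therefore
$$\mu:=E\{g(Z_1)Z_1\}=\tau\operatorname{Var}(X_{11})\in[\tau/8,\tau/4],$$
which gives (A3). Condition (A1) holds with $M_0=1$. Given $X_i$, the weight $w_i$ is uniform on a unit interval containing $0$. Hence $P(|w_i|>s)\le(1-s)_+$, and (A7) holds with $M_3=1$.

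Let $\psi$ be the density of the difference of two independent copies of $U$. It is continuous and $\psi(0)=6/5$. The density of $Z$ is at least $\frac19\prod_k\psi(z_k)$, so (A2) holds with absolute constants.

We next find $\beta^*$. The density $\phi$ of $Z_1$ is a mixture of nine symmetric unimodal densities, each centered at or below $1-\eta$. On $[1-\eta,1]$ it is therefore nonincreasing, and its mass there is at least $1/18$. Thus $\int_{1-\eta}^1zg(z)\phi(z)\,dz\ge1/144>\mu$. Choose $z_0\in(1-\eta,1)$ with
$$\int_{z_0}^1zg(z)\phi(z)\,dz=\mu .$$
Let $e_1$ be the first coordinate vector. The gradient of $L$ at $e_1/z_0$ is $-E\{g(Z_1)I(Z_1\le z_0)Z\}=0$. Moreover, $\tau/8\le\mu\le\eta\phi(z_0)/3$, so $\phi(z_0)\ge93$. The Hessian at this point is
$$H=z_0\,g(z_0)\,\phi(z_0)\operatorname{diag}\big(z_0^2,\tfrac1{10},\dots,\tfrac1{10}\big)\succeq I .$$
Hence $\beta^*=e_1/z_0$ is the unique minimizer and $q=1$. Conditions (A4) and (A6) hold, with $M_1=2$. The eigenvalue bound in (A5) holds with $M_2=1$ in every direction.

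Now take $p=2n$ and $\tau=\lambda=\lambda_0\delta_n$, with $n$ large. By (6), $P(\lambda\ge c\|\hat S\|_\infty)\to1$. Let $\bar V$ be the average of the $V_{ij}$, so that $\|E\bar V\|_\infty=2\mu\le\lambda/2$. An order-2 U-statistic with kernel in $[-2,2]$ deviates from its mean by $x$ or more with probability at most $2e^{-mx^2/8}$ (Hoeffding, 1963). Consequently,
$$P(\|\bar V\|_\infty\ge\lambda)\le2pe^{-m\lambda^2/32}\to0 .$$
Since $L_n(\beta)\ge L_n(0)-\bar V^\top\beta$, it follows that $\hat\beta=0$ with probability tending to one. The error then exceeds $1$, while the right side of (2) tends to $0$.

**For general $\lambda$, the restriction $r<\rho$ cannot be deleted.** In the same example, fix $p=2$ and a small constant $\tau=\lambda$. The distribution no longer depends on $n$, and (A5′) holds. The error still exceeds $1$ with probability tending to one. The right side of (2) tends to $2\lambda\sqrt{1+1/\bar c}$, which is below $1$ for small $\lambda$.

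**Condition (A5′) cannot be restricted to $q$-sparse vectors.** Fix $\tau=1/40$ and take $p=2n$ and $\lambda=\lambda_0\delta_n$. Replace the second covariate by $2X_{i1}+\lambda X_{i2}/2$. This invertible change keeps the covariates bounded and leaves $\beta^*$ unchanged.

The $1$-sparse vectors in $\mathcal C$ are the multiples of $e_1$. Along them $F$ does not depend on $n$, and (3) holds within a fixed radius. However, if $\beta_1\ne0$, replacing $(\beta_1,\beta_2)$ by $(0,\beta_2+\beta_1/2)$ lowers the penalty by at least $\lambda|\beta_1|/2$. It raises $L_n$ by less than this amount, because $W_{ij}<2$. Thus $\hat\beta_1=0$, and the error always exceeds $1$.
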